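\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\pmax}{p_{\max}}

\begin{document}

\title{Huffman codeword lengths in the thermodynamic limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $p$ be the Gibbs probability of an energy eigenstate of a
translation-invariant, finite-range, classical or quantum spin system,
and let $l$ be the length of its binary Huffman codeword. In any
dimension and at any temperature $0<T<\infty$,
\[
 l=\lfloor-\log_2(p\ln2)\rfloor
\]
with probability tending to 1 in the thermodynamic limit, provided that
no positive integer multiple of $h/(k_BT\ln2)$ is a period of the
dynamics. The redundancy then tends to
$\log_2\log_2e-\frac12\approx0.0288$ bit. In the remaining case we find
the asymptotic redundancy on tori in closed form. The formula for $l$
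and the limit $0.0288$ also hold for long blocks of every stationary
ergodic finite-alphabet source whose two-sided conditional odds are not
all integer powers of a single root of 2. The main tool in the quantum
case is a bound on the partition function at complex temperature that
requires no decay of correlations.
\end{abstract}

\section*{Introduction}

A Maxwell demon that learns the microstate of a system can turn its
knowledge into work, but it has to pay $k_BT\ln2$ for every bit of the
record it later erases \cite{Landauer,Bennett}. Among prefix-free
records, those of a Huffman code \cite{Huffman} are the cheapest on
average, and Zurek \cite{Zurek} discussed their length as a measure of
what the demon knows. This measure is hard to interpret, since the length
$l$ of one codeword depends on the probabilities of all the states.
Schack \cite{Schack} showed that, for a state drawn with its probability
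$p$, the difference $l+\log p$ has exponentially small tails. (Logarithms
are to base 2.) A typical length is thus known to within a few bits. The
question remains which integer it is, and whether for a macroscopic
system it still depends on anything but $p$.

Most related work concerns the mean of $l+\log p$, the {\it redundancy}.
Gallager \cite{Gallager} bounded it by the largest probability plus about
$0.086$. Narimani and Khosravifard \cite{Narimani} found it to be close
to $0.0287$ for almost all sources on a large alphabet. For blocks from a
binary memoryless source, Szpankowski \cite{Szpankowski} described two
modes of behavior, convergent and oscillating, according to whether the
logarithm of the ratio of the letter probabilities is irrational or
rational. Merhav and Szpankowski \cite{Merhav} established such a
dichotomy for the Shannon code of a Markov source; see also
\cite{Drmota}. We know of no corresponding result for the Huffman code of
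a source with memory or of an interacting physical system.

In this paper we answer the question for lattice systems in equilibrium.
Consider a translation-invariant, finite-range quantum spin system, with
classical systems as a special case. Suppose that no positive integer
multiple of the time $h/(k_BT\ln2)$ returns all observables to their
initial values. Then, in the thermodynamic limit, a typical record has
length exactly $\lfloor-\log(p\ln2)\rfloor$, and the redundancy is
$\log\log e-\frac12$ (Theorem~4). The demon's mean loss per cycle is
therefore about $0.0199\,k_BT$, whatever the interaction and the
dimension, at critical points and at phase coexistence as well. If such a
period exists, we compute the redundancy for periodic boundary
conditions. The same codeword length and limiting redundancy are obtained
for all stationary ergodic finite-alphabet sources that satisfy an
arithmetic nonresonance condition, with no mixing assumption (Theorem~2).
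In the convergent memoryless case this corrects the value
$\frac32-1/\ln2\approx0.0573$ given in \cite{Szpankowski}.

A short exchange argument (Theorem~1) reduces the problem to the
distribution of $\log p$ modulo 1. For a Gibbs state, the Fourier
coefficients of this distribution are, up to phases, ratios
$Z(\beta-it)/Z(\beta)$ of partition functions. In a classical system such
ratios are bounded by freezing most spins, so that the others become
independent \cite{Dobrushin}. This fails when the terms of the
Hamiltonian do not commute, and a cluster expansion would restrict the
temperature. We use instead an almost local operation that leaves the
Gibbs state exactly invariant. It yields a bound (Theorem~3) that holds
at every positive temperature and does not need translation invariance.

\section*{Result}

We begin with a source having $N\ge2$ letters, with positive
probabilities $p_j$ of which the largest is $\pmax$. Let $l_j$ be the
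codeword lengths of a binary Huffman code, ties being broken arbitrarily,
and put $r_j=l_j+\log p_j$. The symbols $p$, $l$, $r$ denote these
quantities for a random letter. The {\it Kraft sum\/} of a set of letters
is the sum of $2^{-l_j}$ over the set; for the whole alphabet it equals
1. We use the bounds of \cite{Schack}: for $m>0$,
\begin{equation}\label{tails}
 \Pr\{r<-m\}<2^{-m},\qquad \Pr\{r>m\}<2^{2-c_0(m-2)},\qquad
 c_0\approx2.27 .
\end{equation}

{\parindent=0pc \parskip=6pt

{\it Theorem 1\/}: If $\pmax\le1/12$, there is a number $\theta$ such
that the letters with $r_j\notin[\theta,\theta+1]$ have total probability
at most $12\pmax$ and Kraft sum at most $6\pmax$.

{\it Proof\/}: Let $w=\max_j2^{-l_j}$. The first level of the code tree
that contains a leaf has $1/w$ nodes. By optimality, no node on the next
level is more probable than that leaf. Each of the $1/w$ nodes thus has
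probability at most $2\pmax$, and so $w\le2\pmax\le1/6$.

If some powers of 2 are each at most $2^a$ and add up to at least $2^a$,
where $a$ is an integer, then a subfamily adds up to exactly $2^a$. To
see this, add them in decreasing order.

Let $\theta$ be the least number for which the letters with
$r_j\le\theta$ have Kraft sum at least $2w$. Among these letters choose a
set $B$ with Kraft sum exactly $2w$. Since $p_j=2^{r_j}2^{-l_j}$, we have
$\Pr(B)\le2^{\theta+1}w$. Let $A$ be disjoint from $B$ and have Kraft sum
at most $w$. Decreasing all lengths in $A$ by one and increasing all
lengths in $B$ by one preserves the Kraft inequality. Optimality
therefore gives
\[
 \Pr(A)\le\Pr(B)\le2^{\theta+1}w .
\]
A set of letters with $r_j>\theta+1$ and Kraft sum exactly $w$ would
violate this. Hence the letters with $r_j>\theta+1$ have Kraft sum less
than $w$, and consequently probability at most $2^{\theta+1}w$. The
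letters with $r_j<\theta$ have Kraft sum less than $2w$, and so they too
have probability at most $2^{\theta+1}w$. Finally, the letters with
$r_j\ge\theta$ give $1\ge2^\theta(1-2w)$, whence $2^\theta\le3/2$. The
exceptional letters thus have probability at most $6w$ and Kraft sum at
most $3w$.

{\it Lemma 1\/}: Suppose that, along a sequence of sources, $\pmax\to0$
and the distribution of $\log p$ modulo 1 converges to $\mu$. Then there
is exactly one distribution $\nu$ that is carried by a closed interval of
length 1, reduces to $\mu$ modulo 1, and satisfies $\int2^{-r}d\nu=1$.
The distribution of $r$ converges to $\nu$, and the redundancy converges
to the mean of $\nu$.

{\it Proof\/}: By (\ref{tails}) the distributions of $r$ are tight, so
the numbers $\theta$ of Theorem~1 stay bounded. Pass to a subsequence
along which both converge. By Theorem~1 the limit distribution is carried
by a closed unit interval. It reduces to $\mu$ because $l$ is an integer.
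The expectation of $2^{-r}$ over the event $\theta\le r\le\theta+1$ is
the Kraft sum of that event, which tends to 1. Since $r$ is bounded on
the event, the limit satisfies $\int2^{-r}d\nu=1$.

For uniqueness, extend $\mu$ periodically to the line. Let $g$ be a
nondecreasing function with $g(a+1)=g(a)+1$ that maps Lebesgue measure to
this extension. A distribution on $[\theta,\theta+1]$ reducing to $\mu$
agrees with the extension in the interior and divides the atom at
$\theta$, if there is one, between the endpoints. It is therefore the
distribution of $g(a+\xi)$ for some $a$, with $\xi$ uniform on $[0,1]$.
As $g$ is monotone, two values of $a$ with the same $\E\,2^{-g(a+\xi)}$
give the same distribution. Hence the whole sequence converges. The means
converge because (\ref{tails}) makes $r$ uniformly integrable.

{\it Definition\/}: Put $\lambda=\log\log e\approx0.5288$. A sequence of
sources obeys the {\it universal law\/} iff the distribution of $r$
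converges to the uniform distribution on $[\lambda-1,\lambda]$.

The inequality $\lambda-1<r\le\lambda$ says that
$l=\lfloor\lambda-\log p\rfloor$. Together with (\ref{tails}), the
universal law therefore implies
\begin{equation}\label{law}
 \Pr\bigl\{l=\lfloor-\log(p\ln2)\rfloor\bigr\}\to1,\qquad
 \E\,r\to\log\log e-\tfrac12 .
\end{equation}

{\it Lemma 2\/}: A sequence of sources obeys the universal law iff
\[
 \chi(k)=\sum_jp_j\,e^{2\pi ik\log p_j}\to0
 \qquad\mbox{for every integer }k\ge1 .
\]

{\it Proof\/}: The condition says that $\log p$ becomes uniform modulo 1.
It is necessary because $r\equiv\log p$ modulo 1. If it holds, then
$\pmax\to0$, since the limit has no atoms. Lemma~1 now applies, and
$\int_{\lambda-1}^{\lambda}2^{-r}dr=2^{-\lambda}/\ln2=1$ identifies
$\nu$.

{\it Definition\/}: Let $X=(X_x)_{x\in\ZZ^d}$ be a stationary process
with a finite alphabet. For finite $\Delta\subset\ZZ^d$, let
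$\gamma_\Delta(a)$ be the conditional probability that $X_\Delta=a$,
given all symbols outside $\Delta$. The process is {\it $k$-resonant\/}
iff, for every $\Delta$, almost surely all ratios of nonzero values of
$\gamma_\Delta$ are integer powers of $2^{1/k}$.

{\it Theorem 2\/}: Let $X$ be a stationary ergodic process with a finite
alphabet that is not $k$-resonant for any integer $k\ge1$. Then the
blocks $X_\Lambda$, $\Lambda=\{1,\dots,L\}^d$, obey the universal law as
$L\to\infty$. (Blocks of probability zero receive no codeword.)

{\it Proof\/}: Fix $k$, put $\tau=2\pi k/\ln2$, and choose a set $\Delta$
for which $k$-resonance fails. With $F=p(X_\Lambda)^{i\tau}$ we have
$\chi(k)=\E F$. For $\Delta+x\subset\Lambda$, let $\gamma_x$ be the
conditional distribution of $X_{\Delta+x}$ given the other symbols in
$\Lambda$. Define, with $0^{1+i\tau}=0$,
\[
 f_x=\gamma_x(X_{\Delta+x})^{-i\tau}\sum_a\gamma_x(a)^{1+i\tau},\qquad
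 f=\gamma_\Delta(X_\Delta)^{-i\tau}\sum_a\gamma_\Delta(a)^{1+i\tau}.
\]
The conditional expectation of $F$, given those other symbols, is $Ff_x$.
Thus $\E F=\E Ff_x$.

Let $T_x$ be the shift. Suppose that $\Lambda$ contains all sites within
distance $\ell$ of $x$. Conditional expectations are orthogonal
projections, so $\gamma_x$ is at least as close in mean square to
$\gamma_\Delta\circ T_x$ as is the conditional distribution given only
those sites outside $\Delta+x$. By the martingale theorem, this distance
tends to zero as $\ell\to\infty$, uniformly in $x$ and $\Lambda$. The
expression defining $f$ is bounded by 1. It is continuous in
$\gamma_\Delta$ wherever $\gamma_\Delta(X_\Delta)>0$, which holds almost
surely. Hence $\E|f_x-f\circ T_x|\to0$ with the same uniformity.
Averaging over $x$ and applying the mean ergodic theorem to $f$, we get
\[
 \E F=(\E F)(\E f)+o(1).
\]
Conditioning on the symbols outside $\Delta$ shows that
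$\E f=\E\,|\sum_a\gamma_\Delta(a)^{1+i\tau}|^2$. This is less than 1,
since with positive probability the nonzero terms of the sum do not all
have the same phase. So $\chi(k)\to0$, and Lemma~2 completes the proof.

For a stationary irreducible finite Markov chain, this gives a complete
criterion. The universal law fails iff there is a $k$ such that any two
possible paths with the same length and endpoints have probabilities
whose ratio is an integer power of $2^{1/k}$. If there is no such $k$,
Theorem~2 applies. If there is one, $\log p$ takes a bounded number of
values modulo 1.

The disagreement with \cite{Szpankowski} can be checked without
Theorem~1. When $\log p$ becomes uniform modulo 1, the lengths
$\lfloor\lambda+\epsilon-\log p\rfloor$, $\epsilon>0$, have Kraft sum
tending to $2^{-\epsilon}<1$. Their redundancy tends to
$\lambda-\frac12+\epsilon$, which is below $0.0573$ for small $\epsilon$.

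We turn to spin systems. Let $\Lambda$ be a finite subset of $\ZZ^d$ or a
torus $(\ZZ/L\ZZ)^d$, with the maximum distance. Each site carries a spin
of dimension $q\ge2$. The Hamiltonian is $H=\sum_{x\in\Lambda}h_x$, where
$h_x$ is Hermitian, acts on the ball of radius $R$ about $x$, and has
operator norm at most $J$. We put $\hbar=1$ and
$\beta=1/k_BT\in(0,\infty)$. The letters of the source are the vectors of
an orthonormal eigenbasis of $H$. Their probabilities
$p_j=e^{-\beta E_j}/Z(\beta)$ are the eigenvalues of the Gibbs state
$\rho$. For complex $s$, write $A(s)=e^{isH}Ae^{-isH}$. Note that
\begin{equation}\label{chi}
 |\chi(k)|=|\Tr\rho\,e^{ikt_0H}|,\qquad t_0=2\pi\beta/\ln2 .
\end{equation}
In ordinary units, $t_0=h/(k_BT\ln2)$.

We need the Lieb--Robinson bound \cite{Lieb,Nachtergaele} in the
following standard form. Let $A$ act on the ball of radius $\ell_1$ about
$x$, with $\|A\|\le1$. Let $s$ be real and $\ell\ge\ell_1$. If
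$A^{(\ell)}(s)$ is the evolution of $A$ under only those terms of $H$
that act within the ball of radius $\ell$ about $x$, then
\begin{equation}\label{LR}
 \|A(s)-A^{(\ell)}(s)\|\le C_1e^{v|s|-\ell},
\end{equation}
where $C_1$ and $v$ depend only on $d,R,J,\ell_1$.

{\it Definition\/}: A site $x$ is {\it $\delta$-displaced\/} at the real
time $t$ iff some operator $B$ on that site has $\|B\|\le1$ and
$\|B(t)-B\|\ge\delta$.

Fix $t$ and $\delta>0$, and put $U=e^{itH}$ and $A'=U^\dagger AU=A(-t)$.
Until the end of the proof of Theorem~3, a {\it constant\/} depends only
on $d,q,R,J,\beta,t,\delta$. The positive constants $C$ and $c$ may
change from line to line.

Given $x$, let $\Pi_\ell$ average an operator over conjugation by all
unitaries acting outside the ball of radius $\ell$ about $x$. This is a
projection of norm 1 onto the operators acting on the ball. Call $O$
{\it quasilocal at $x$} iff
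\[
 \|O\|\le C,\qquad \|O(s)-\Pi_\ell O(s)\|\le Ce^{C|s|-c\ell}
 \quad\mbox{for all real $s$ and all $\ell\ge0$}.
\]
By (\ref{LR}), an operator of norm at most 1 on a ball of constant radius
about $x$ is quasilocal. Adjoints, sums and products of a constant number
of quasilocal operators are quasilocal, and so is $O'$ if $O$ is. The
same holds for $\int g(u)O(u)\,du$ when $|g(u)|\le Ce^{-c|u|}$. To see
this, split the integral at $|u|=c'\ell$, with $c'$ a small constant. Use
the displayed estimate on the inner part and $\|O(u)\|\le C$ on the outer
part.

{\it Lemma 3\/}: If $x$ is $\delta$-displaced at time $t$, there is a map
$\Phi(X)=\sum_aM_aXN_a$, with at most a constant number of terms and all
$M_a,N_a$ quasilocal at $x$, such that
\[
 \Tr\rho\,U\Phi(X)=\Tr\rho\,UX\quad\mbox{for all }X,\qquad
 \|\Phi(1)\|\le1-c .
\]

{\it Proof\/}: We first find operators near $x$ that detect the
displacement in {\it every\/} state vector. Take $B$ as in the
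definition, so that $\|B'-B\|\ge\delta$. Choose a constant $\ell_1$ such
that $B'-B$ is within $\delta/4$ of $Y=\Pi_{\ell_1}(B'-B)$. The Hilbert
space of the ball of radius $\ell_1$ has dimension at most
$Q=q^{(2\ell_1+1)^d}$. In this space choose an orthonormal basis
$|b\rangle$ and a unit vector $\xi$ with $\|Y\xi\|\ge3\delta/4$. Put
$V_b=|\xi\rangle\langle b|$.

Let $\psi$ be any unit vector of the whole system. Then
$V_b\psi=\xi\otimes\psi_b$ with $\sum_b\|\psi_b\|^2=1$. For some $b$,
therefore,
\[
 \|(B'-B)V_b\psi\|\ge\frac\delta2\|\psi_b\|\ge\frac{\delta}{2\sqrt Q}.
\]
Since
\[
 (B'-B)V_b=\bigl[(BV_b)'-BV_b\bigr]-B'\bigl[V_b'-V_b\bigr],
\]
some member $A$ of the list $\mathcal A$ of all $V_b$ and all $BV_b$
satisfies $\|(A'-A)\psi\|\ge\delta/(4\sqrt Q)$.

Next we smooth each $A\in\mathcal A$ in time. Put
\[
 \tilde A=\frac1{\sigma\sqrt\pi}\int e^{-s^2/\sigma^2}A(s)\,ds,
 \quad\mbox{so that}\quad
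 \tilde A(z)=\frac1{\sigma\sqrt\pi}\int e^{-(s-z)^2/\sigma^2}A(s)\,ds
\]
for complex $z$. We have $\|A(s)-A\|\le|s|\,\|[H,A]\|\le C|s|$, so a
small constant $\sigma$ ensures $\|\tilde A-A\|\le\delta/(16\sqrt Q)$.
The second formula shows that $\tilde A(z)$ and $\tilde A^\dagger(z)$ are
quasilocal for $|z|\le\beta$. Let $\mathcal K$ be the list containing,
for each $A\in\mathcal A$, the two operators
\[
 \tilde A\qquad\mbox{and}\qquad
 \rho^{1/2}\tilde A^\dagger\rho^{-1/2}=\tilde A^\dagger(i\beta/2).
\]
For every unit vector $\psi$, some $\tilde A$ satisfies
$\|(\tilde A'-\tilde A)\psi\|\ge\delta/(8\sqrt Q)$. This proves the
operator inequality
\begin{equation}\label{gap}
 \sum_{K\in\mathcal K}(K-K')^\dagger(K-K')\ge\kappa,\qquad
 \kappa=\frac{\delta^2}{64Q}.
\end{equation}

We now build from $\mathcal K$ an operation that preserves $\rho$. Put
$D=\sum_KK^\dagger K$. The two members $K_1,K_2$ of each pair satisfy
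$K_1\rho K_1^\dagger=\rho^{1/2}K_2^\dagger K_2\rho^{1/2}$, in either
order. Hence $\sum_KK\rho K^\dagger=\rho^{1/2}D\rho^{1/2}$. Define
\[
 G=\int\frac{D(s+i\beta/4)}{\beta\cosh(2\pi s/\beta)}\,ds .
\]
The operator $D(i\beta/4)$ is a sum of products of operators
$\tilde A(z)$ and $\tilde A^\dagger(z)$ with $|z|\le\beta$. It is thus
quasilocal, and so is $G$. The Fourier transform of
$1/(\beta\cosh(2\pi s/\beta))$ is $1/(2\cosh(\beta\omega/4))$. In the
energy basis, with $\omega=E_j-E_k$, we get
\[
 G_{jk}=\frac{e^{-\beta\omega/4}}{2\cosh(\beta\omega/4)}\,D_{jk}
       =\frac{\sqrt{p_j}}{\sqrt{p_j}+\sqrt{p_k}}\,D_{jk}.
\]
It follows that
\begin{equation}\label{balance}
 G+G^\dagger=D,\qquad
 G\rho+\rho\,G^\dagger=\rho^{1/2}D\rho^{1/2}=\sum_KK\rho K^\dagger .
\end{equation}

Finally, let
\[
 \Psi(X)=\sum_K(K')^\dagger XK-XG-(G')^\dagger X .
\]
Then $U\Psi(X)=\sum_KK^\dagger UXK-UXG-G^\dagger UX$, so the second
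identity in (\ref{balance}) gives $\Tr\rho\,U\Psi(X)=0$. For $W=\Psi(1)$,
the first identity and (\ref{gap}) give
\[
 W+W^\dagger=-\sum_K(K-K')^\dagger(K-K')\le-\kappa .
\]
Thus $\|1+\epsilon W\|^2\le1-\epsilon\kappa+\epsilon^2\|W\|^2$ for
$\epsilon>0$. Since $\|W\|\le C$, the map $\Phi(X)=X+\epsilon\Psi(X)$,
with a small constant $\epsilon$, has the required properties.

{\it Theorem 3\/}: There is a constant $c>0$, depending only on
$d,q,R,J,\beta,t,\delta$, such that every spin system with at least $n$
sites that are $\delta$-displaced at time $t$ satisfies
\[
 \frac{|Z(\beta-it)|}{Z(\beta)}=|\Tr\rho\,e^{itH}|\le\exp(-c\,n^{1/d}).
\]

{\it Proof\/}: Let $x$ be a displaced site and $\Phi$ the map of Lemma~3,
with $\|\Phi(1)\|\le\eta$ for a constant $\eta<1$. Let $\Phi_\ell$ be
obtained from $\Phi$ by applying $\Pi_\ell$ to every $M_a$ and $N_a$.
Then $\|\Phi(X)-\Phi_\ell(X)\|\le Ce^{-c\ell}\|X\|$.

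Suppose that $X$ acts on a set $S$ at distance greater than $\ell_0$ from
$x$. Then $\Phi_{\ell_0}(X)=\Phi_{\ell_0}(1)X$. Put
$X_{\ell_0}=\Phi_{\ell_0}(X)$, and
$X_\ell=\Phi_\ell(X)-\Phi_{\ell-1}(X)$ for $\ell>\ell_0$. By Lemma~3,
\begin{equation}\label{expand}
 \Tr\rho\,UX=\sum_{\ell\ge\ell_0}\Tr\rho\,UX_\ell,\qquad
 \|X_\ell\|\le a_\ell\|X\|,
\end{equation}
where $a_{\ell_0}=\eta+Ce^{-c\ell_0}$, and $a_\ell=Ce^{-c\ell}$ for
$\ell>\ell_0$. The operator $X_\ell$ acts on the union of $S$ and the
ball of radius $\ell$ about $x$. Choose a constant integer $\ell_0\ge1$
such that $\sum a_\ell<1$. Then choose a constant $\zeta>0$ such that
$\sum a_\ell e^{\zeta\ell}\le1$.

For an integer $m\ge0$, consider the operators $X$ of norm at most 1 that
act on a union of balls whose radii are integers $\ell_a\ge\ell_0$ with
$\sum_a\ell_a\le m$. Let $b(m)$ be the supremum of $|\Tr\rho\,UX|$ over
these operators. For $m=0$ they are scalars, so $b(0)=|\Tr\rho\,U|$. We
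claim that
\[
 b(m)\le e^{\zeta(m-m_*)},\qquad m_*=n^{1/d}/5 .
\]
For $m\ge m_*$ this holds because $b(m)\le1$. For $m<m_*$ we use downward
induction. The number of sites within distance $\ell_0$ of such a union
of balls is at most
\[
 \sum_a(2\ell_a+2\ell_0+1)^d\le\sum_a(5\ell_a)^d\le(5m)^d<n .
\]
Some displaced site therefore lies farther away, and (\ref{expand}) gives
\[
 b(m)\le\sum_{\ell\ge\ell_0}a_\ell\,b(m+\ell)
 \le e^{\zeta(m-m_*)}\sum_{\ell\ge\ell_0}a_\ell e^{\zeta\ell}
 \le e^{\zeta(m-m_*)} .
\]
The case $m=0$ is the theorem.

Independent spins show that the power of $n$ is optimal for $d=1$; we do
not claim this for $d>1$. By Lemma~2 and (\ref{chi}), Theorem~3 gives the
universal law for any sequence of systems with fixed $d,q,R,J,\beta$,
disordered or not, that has the following property: for each $k\ge1$
there is a $\delta>0$ such that the number of sites that are
$\delta$-displaced at time $kt_0$ tends to infinity.

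{\it Definition\/}: Let the $h_x$ be the translates of one operator. By
(\ref{LR}), the evolution of a local operator $A$ has a norm limit
$\alpha_t(A)$ as the volume grows. The time $t$ is a {\it period\/} iff
$\alpha_t(A)=A$ for all one-site operators $A$, and hence for all local
operators. The periods form a closed subgroup of the real line.

{\it Theorem 4\/}: Fix a translation-invariant finite-range interaction
and $0<\beta<\infty$, and consider the Gibbs states on the tori of side
$L\to\infty$.

(a) If none of $t_0,2t_0,3t_0,\dots$ is a period, then the universal law
holds, and with it (\ref{law}). The same is true for cubes in $\ZZ^d$
with arbitrary boundary terms of uniformly bounded range and norm.

(b) Otherwise the universal law fails. Let $M\ge1$ be the least integer
for which $Mt_0$ is a period. Put $u_M=-\log[2M(1-2^{-1/M})]$, and let
$y$ be the fractional part of $M(u_M-\log\pmax)$. Then the redundancy is
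\begin{equation}\label{resonant}
 \E\,r=u_M+\frac{M-1}{2M}
   +\frac1M\left(\frac{1-2^{-y/M}}{1-2^{-1/M}}-y\right)+o(1).
\end{equation}

{\it Proof\/}: Suppose that $t$ is not a period. Then some one-site
operator $B$ of norm 1 has $\|\alpha_t(B)-B\|=2\delta>0$. By (\ref{LR})
and translation invariance, every site of a large torus is
$\delta$-displaced. So is every site of a cube beyond a fixed distance
from the boundary. Theorem~3 gives
\begin{equation}\label{decay}
 \Tr\rho\,e^{itH}\to0 .
\end{equation}
Together with (\ref{chi}) and Lemma~2, this proves (a).

Suppose next that $t$ is a period, and put $U=e^{itH}$. On the torus,
(\ref{LR}) shows that $\|[U,V]\|\le Ce^{-cL}$ for every one-site unitary
$V$, with $C$ and $c$ independent of $L$. For a product $V$ of unitaries,
one at each site, we get $\|U-V^\dagger UV\|\le CL^de^{-cL}$. The average
of $V^\dagger UV$ over all such products is a scalar. Therefore
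\begin{equation}\label{lattice}
 \max_{j,k}|e^{itE_j}-e^{itE_k}|\to0 .
\end{equation}

To apply Lemma~1 we need $\pmax\to0$. If every $t$ is a period,
differentiation at $t=0$ shows that, for large $L$, $H$ commutes with all
one-site operators. Then $H$ is a scalar and $\pmax=q^{-L^d}$. Otherwise
the periods are countable, and (\ref{decay}) and dominated convergence
give
\[
 \pmax^2\le\sum_{j,k}p_jp_k\,e^{-(E_j-E_k)^2/2}
 =\int|\Tr\rho\,e^{itH}|^2\,\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,dt\to0 .
\]

Now assume the hypothesis of (b), and pass to a subsequence along which
$\log\pmax$ converges modulo 1 to some $a$. By (\ref{lattice}) with
$t=Mt_0$, every limit distribution of $\log p$ modulo 1 is carried by the
$M$ points $a+j/M$. If $M$ does not divide $k$, then $kt_0$ is not a
period, and $\chi(k)\to0$ by (\ref{decay}). The limit is thus uniform on
these $M$ points. In particular, the universal law fails.

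Let $\bar y$ be the fractional part of $M(u_M-a)$, and put
\[
 u=u_M-\frac{\bar y}M,\qquad z=\frac{1-2^{-\bar y/M}}{1-2^{-1/M}} .
\]
Then $u\equiv a$ modulo $1/M$, and $0\le z<1$. Let $\nu$ give mass
$(1-z)/M$ to $u$, mass $z/M$ to $u+1$, and mass $1/M$ to each point
$u+j/M$ with $0<j<M$. This distribution has the required reduction modulo
1, and
\[
 \int2^{-r}d\nu=\frac{2^{-u}}{2M}\left(\frac1{1-2^{-1/M}}-z\right)
 =2^{u_M-u-\bar y/M}=1 .
\]
By Lemma~1, the redundancy tends to the mean of $\nu$, which is
$u+(M-1)/(2M)+z/M$. This is the main term of (\ref{resonant}) at
$y=\bar y$. That term takes the same value at $y=0$ and $y=1$, so it is a
continuous function of $y$ modulo 1. Every subsequence contains a further
subsequence of the kind considered, and (\ref{resonant}) follows.

Unless the dynamics is trivial, case (b) occurs for at most countably
many temperatures. For the spin-$\frac12$ Heisenberg model, with either
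sign of the coupling, it never occurs. The one-magnon energies, measured
from the fully polarized state, become dense in an interval, so
(\ref{lattice}) excludes every period $t\ne0$. For the zero-field Ising
model on the square lattice with coupling $J_0$, a spin flip can change
the energy by $4J_0$. Case (b) then requires $e^{4k\beta J_0}$ to be an
integer power of 2 for some $k\ge1$. At the critical point this number is
$(1+\sqrt2)^{2k}$, which is irrational, so the critical Ising model also
obeys (\ref{law}).

}

\section*{Acknowledgements}

The question and the bounds (\ref{tails}) come from Schack's paper
\cite{Schack}. The exchange used for Theorem~1 is closely related to the
strong monotonicity property of optimal codes studied by Congero and
Zeger \cite{Congero}. Fourier analysis of $\log p$ modulo 1 is the method
of \cite{Szpankowski,Merhav}. The construction of $G$ and the identities
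(\ref{balance}) are adapted from the quantum Gibbs samplers of Chen,
Kastoryano and Gily\'en \cite{Chen} and of Ding, Li and Lin \cite{Ding}.
The distinction between periodic and aperiodic dynamics has an
infinite-volume relative in the work of Araki \cite{Araki} and
St{\o}rmer \cite{Stormer} on the spectra of modular operators.

\begin{thebibliography}{99}

\bibitem{Landauer} R. Landauer, ``Irreversibility and heat generation in
the computing process,'' {\it IBM J. Res. Dev.} {\bf 5} (1961), 183.

\bibitem{Bennett} C. H. Bennett, ``The thermodynamics of computation---a
review,'' {\it Int. J. Theor. Phys.} {\bf 21} (1982), 905.

\bibitem{Huffman} D. A. Huffman, ``A method for the construction of
minimum-redundancy codes,'' {\it Proc. IRE\/} {\bf 40} (1952), 1098.

\bibitem{Zurek} W. H. Zurek, ``Algorithmic randomness and physical
entropy,'' {\it Phys. Rev. A\/} {\bf 40} (1989), 4731.

\bibitem{Schack} R. Schack, ``The length of a typical Huffman codeword,''
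{\it IEEE Trans. Inform. Theory\/} {\bf 40} (1994), 1246;
arXiv:adap-org/9303001.

\bibitem{Gallager} R. G. Gallager, ``Variations on a theme by Huffman,''
{\it IEEE Trans. Inform. Theory\/} {\bf 24} (1978), 668.

\bibitem{Narimani} H. Narimani and M. Khosravifard, ``Huffman redundancy
for large alphabet sources,'' {\it IEEE Trans. Inform. Theory\/} {\bf 60}
(2014).

\bibitem{Szpankowski} W. Szpankowski, ``Asymptotic average redundancy of
Huffman (and other) block codes,'' {\it IEEE Trans. Inform. Theory\/}
{\bf 46} (2000), 2434.

\bibitem{Merhav} N. Merhav and W. Szpankowski, ``Average redundancy of
the Shannon code for Markov sources,'' {\it IEEE Trans. Inform.
Theory\/} {\bf 59} (2013); arXiv:1208.1225.

\bibitem{Drmota} M. Drmota and W. Szpankowski, ``Redundancy of lossless
data compression for known sources by analytic methods,'' {\it Found.
Trends Commun. Inf. Theory\/} {\bf 13} (2017).

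\bibitem{Dobrushin} R. L. Dobrushin and B. Tirozzi, ``The central limit
theorem and the problem of equivalence of ensembles,'' {\it Commun. Math.
Phys.} {\bf 54} (1977), 173.

\bibitem{Lieb} E. H. Lieb and D. W. Robinson, ``The finite group velocity
of quantum spin systems,'' {\it Commun. Math. Phys.} {\bf 28} (1972), 251.

\bibitem{Nachtergaele} B. Nachtergaele, Y. Ogata and R. Sims,
``Propagation of correlations in quantum lattice systems,'' {\it J. Stat.
Phys.} {\bf 124} (2006), 1.

\bibitem{Congero} S. Congero and K. Zeger, ``A characterization of
optimal prefix codes,'' {\it Entropy\/} {\bf 26} (2024).

\bibitem{Chen} C.-F. Chen, M. J. Kastoryano and A. Gily\'en, ``An
efficient and exact noncommutative quantum Gibbs sampler,''
arXiv:2311.09207.

\bibitem{Ding} Z. Ding, B. Li and L. Lin, ``Efficient quantum Gibbs
samplers with Kubo--Martin--Schwinger detailed balance condition,''
arXiv:2404.05998.

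\bibitem{Araki} H. Araki, ``Remarks on spectra of modular operators of
von Neumann algebras,'' {\it Commun. Math. Phys.} {\bf 28} (1972), 267.

\bibitem{Stormer} E. St{\o}rmer, ``Spectra of states, and asymptotically
abelian $C^*$-algebras,'' {\it Commun. Math. Phys.} {\bf 28} (1972), 279.

\end{thebibliography}

\end{document}
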